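\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\GS}{GS}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{An Optimal Polynomial Bound to the Marginal PDF of the Ordered
Eigenvalues for a Class of MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error probability of Multiple-Input Multiple-Output (MIMO)
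beamforming depends on the marginal pdf of a subset of the ordered
channel eigenvalues. For i.i.d.\ Rayleigh fading, Park and Ayanoglu
bounded this pdf by means of a polynomial and found its smallest degree.
In this letter, we find the least homogeneous polynomial of that degree
which bounds the pdf, for every subset and every number of antennas. We
prove that the same polynomial, with no loss in the constant, is a
pointwise bound for every channel whose likelihood ratio with respect to
the Rayleigh model is plurisubharmonic. After scaling, this class
contains Rician fading with any mean and any nonsingular correlation,
independent Nakagami-$m$ fading with $m\ge1$ and uniform phases, and any
channel with an independent additive i.i.d.\ Rayleigh component. We also
prove the bound without smoothness or moment assumptions, for example
when the real and imaginary parts of the entries are independent with
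bounded densities. The price there is a change of scale that is at most
polynomial in the number of antennas. Explicit bounds on the Pairwise
Error Probability (PEP) follow.
\end{abstract}

\section{Introduction}

Beamforming along the singular vectors of an $M\times N$ channel matrix
$\bH$ creates parallel subchannels whose gains are the ordered eigenvalues
$\mu_1>\mu_2>\cdots$ of $\bH^\dag\bH$. When a code runs across the
subchannels, an error event involves some $K$ of them, with indices
$p_1<\cdots<p_K$, and its probability is an average over their marginal
pdf \cite{Akay}. In i.i.d.\ Rayleigh fading, $\bH^\dag\bH$ is a central
Wishart matrix. Exact expressions for the marginal pdf are then available
\cite{Chiani}, although they are better suited to computation than to
analysis. For a single eigenvalue, the leading term at the origin is known
in several correlated Rayleigh and uncorrelated Rician models
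\cite{Jin}, \cite{Ordonez}. For an arbitrary subset in i.i.d.\ Rayleigh
fading, Park and Ayanoglu \cite{Park} bounded the pdf by
$\exp(-\sum_k\mu_{p_k})$ times a polynomial of smallest degree $D-K$, where
$D=(M-p_1+1)(N-p_1+1)$. This gives the diversity order $D$. Their argument
starts from the Wishart joint pdf and does not track constants.

More general channels have mostly been studied through exponents,
distribution functions, and means. Diversity exponents for general fading
appear in \cite{Zhao}. Noncentral Wishart eigenvalues are stochastically
larger than central ones \cite{Perlman}, \cite{Sniady}. Lower tail bounds
for singular values of shifted non-Gaussian matrices are given in
\cite{Nguyen}, \cite{Tikhomirov}, \cite{Banks}, and the order of the mean
least singular value of a shifted real Gaussian matrix is found in
\cite{Hu}. Such estimates do not bound a pdf, because an inequality between
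distribution functions cannot be differentiated. Density estimates that are
uniform in the shift are known for Hermitian Gaussian perturbations
\cite{Aizenman}, but they lack the factors $(\mu_i-\mu_j)^2$ on which the
diversity order depends.

In this letter, we strengthen the theorem of \cite{Park} in three ways.
Theorem~\ref{thm:A}, the main result, bounds the marginal pdf pointwise by
an explicit homogeneous polynomial of degree $D-K$ for every channel that
satisfies a plurisubharmonicity condition. The entries may be dependent and
non-Gaussian, and may have any mean. Theorem~\ref{thm:R} shows that this
polynomial is the least possible for that class, including its constant. It
also improves the exponential factor of \cite{Park} in i.i.d.\ Rayleigh
fading when $p_1>1$. Theorem~\ref{thm:B} obtains the same polynomial, with a
larger explicit constant, under a boundedness condition on the pdf of $\bH$
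that requires no smoothness. We know of no earlier pointwise bound of this
kind for either class of channels.

Several ingredients come from earlier work. For i.i.d.\ Rayleigh fading,
the polynomial itself results from replacing $\mu_i-\mu_j$ by $\mu_i$ for
$i<p_1\le j$, a device used by Edelman \cite{Edelman} and Szarek
\cite{Szarek}. The positive dependence of Wishart eigenvalues is due to
Dykstra and Hewett \cite{Dykstra}. Its combination with a monotone
likelihood ratio is due to Perlman and Olkin \cite{Perlman}; see also
\cite{Wang} for a recent use together with subharmonicity. We pass from
these tools to densities by identifying conditional hazard rates with
reciprocal Christoffel functions \cite{Szego}. Theorem~\ref{thm:B} follows
the practice, common in the study of condition numbers \cite{Demmel}, of
bounding a probability by counting solutions of polynomial equations.

\section{Problem Statement}\label{sec:problem}

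Let $\bH\in\mathbb{C}^{M\times N}$ have a pdf $g$ with respect to its $2MN$
real coordinates. Put $X=\max(M,N)$ and $Y=\min(M,N)$. Transposition affects
nothing below, so we take $M=X$. The eigenvalues
$\mu=(\mu_1,\dots,\mu_Y)$ of $\bH^\dag\bH$ lie almost surely in $\cD_Y$, where
\[
\cD_n=\{u\in\mathbb{R}^n:\ u_1>\cdots>u_n>0\}.
\]
Fix indices $\mathbf{p}=(p_1,\dots,p_K)$ with $p_1<\cdots<p_K$, and let $f$
be the pdf of $(\mu_{p_1},\dots,\mu_{p_K})$. We write
\[
p=p_1,\qquad a=X-p+1,\qquad b=Y-p+1,\qquad D=ab,\qquad d_j=X+Y-2j+1,
\]
so that $\sum_{j=p}^Yd_j=D$. The notation $\mu_{\ge j}$ stands for
$(\mu_j,\dots,\mu_Y)$. Inequalities between vectors and monotonicity of
functions are meant coordinatewise, and $\|\cdot\|$ is the Frobenius norm.

The reference channel $\bG$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. Define
\begin{equation}\label{eq:psi}
\psi_p(y_p,\dots,y_Y)=\prod_{j=p}^Yy_j^{X-Y}\prod_{p\le i<j\le Y}(y_i-y_j)^2,
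\qquad
\kappa_j=\frac{1}{(d_j-1)!}\binom{d_j+j-1}{d_j},
\qquad
c_p=\prod_{j=p}^Y\kappa_j .
\end{equation}
The eigenvalues $\nu$ of $\bG^\dag\bG$ have the pdf \cite{Edelman}
\begin{equation}\label{eq:rho}
\rho(y)=c_1\psi_1(y)\,e^{-\sum_jy_j},\qquad y\in\cD_Y .
\end{equation}
The constants can be expressed through the integrals
\[
I_n[\omega]=\int_{\cD_n}\prod_{i<k}(u_i-u_k)^2\prod_{i=1}^n\omega(u_i)\,du,
\qquad I_0[\omega]=1 .
\]
For $\omega_m(u)=u^me^{-u}$, the classical value
$I_n[\omega_m]=\prod_{k=0}^{n-1}k!\,(k+m)!$ gives
\begin{equation}\label{eq:kappa}
\kappa_j=\frac{I_{j-1}[\omega_{d_j+1}]}{I_j[\omega_{d_j-1}]},
\qquad
c_p=\frac{I_{p-1}[\omega_{a+b}]}{I_Y[\omega_{X-Y}]} .
\end{equation}
The second formula follows from the first by telescoping.

We wish to bound $f$ when $\bH$ need not be Gaussian, so that no formula
such as (\ref{eq:rho}) is at hand. We use either of two conditions, each
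with a scale parameter $L>0$. The channel $\bG/\sqrt L$ satisfies both.

\medskip\noindent
\emph{Condition (A).} The function $g(\bH)e^{L\|\bH\|^2}$ is
plurisubharmonic, i.e., it is upper semicontinuous and its restriction to
every complex line is subharmonic.

\medskip
Finite convex functions are plurisubharmonic, and so are exponentials of
plurisubharmonic functions. Hence (A) holds in the following cases.
\begin{itemize}
\item $\bH=\bH_0+\bG/\sqrt L$, where $\bH_0$ is any random matrix
independent of $\bG$. Here
\[
g(\bH)e^{L\|\bH\|^2}=(L/\pi)^{MN}\,
E_{\bH_0}\!\left[\exp\left(2L\,\mathrm{Re}\,\mathrm{tr}\,\bH_0^\dag\bH
-L\|\bH_0\|^2\right)\right]
\]
is finite and convex. This covers Rician fading with any mean and any
nonsingular covariance matrix of the $MN$ entries, with $1/L$ the smallest
eigenvalue of that matrix.
\item The entries are independent Nakagami variables with uniform phases,
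parameters $m_{ij}\ge1$, and powers $\Omega_{ij}$. Their densities are
proportional to $|z|^{2(m_{ij}-1)}e^{-m_{ij}|z|^2/\Omega_{ij}}$ and
$\log|z|$ is subharmonic, so we may take $L=\max m_{ij}/\Omega_{ij}$.
\item The function $\log g$ is $C^2$ and its real Hessian is at least
$-2L\mathbf{I}$. This allows heavy tails, as in a multivariate Student law.
\end{itemize}

\medskip\noindent
\emph{Condition (B).} For every set $S$ of $2D$ real coordinates,
\[
\int\esssup_{\bh_S}\,g(\bh_S,\bh_{S^c})\,d\bh_{S^c}\le(L/\pi)^D,
\]
where $\bh_S$ and $\bh_{S^c}$ collect the coordinates of $\bH$ inside and
outside $S$. If $S^c$ is empty, there is no integration.

\medskip
Condition (B) holds if the $2MN$ real coordinates are independent with
densities at most $\sqrt{L/\pi}$. They need not be identically distributed
or have any moments, and their densities may be discontinuous. It also
holds, with some finite $L$, for any pdf with
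$g(\bH)\le C(1+\|\bH\|)^{-2MN}$, whatever the dependence among the entries.

\section{An Optimal Upper Bound to the Marginal PDF}

For $x\in\cD_K$, define
\begin{equation}\label{eq:r}
r(x)=c_p\int\psi_p(y_p,\dots,y_Y)\prod_{j>p,\ j\notin\mathbf{p}}dy_j,
\end{equation}
where $y_{p_k}=x_k$ and the other variables range over
$y_p>\cdots>y_Y>0$. The integrand is a homogeneous polynomial of degree
$D-b$. Each of the $b-K$ integrations has variables or zero as its limits,
and raises the degree by one. Therefore, $r$ is a homogeneous polynomial of
degree $D-K$, and it is positive on $\cD_K$. It depends only on $M$, $N$,
and $\mathbf{p}$.

\subsubsection{For channels satisfying (A)}

The polynomial bounds the pdf, and even the ratio of the pdf to the joint
tail probability.

\begin{theorem}\label{thm:A}
Under (A), for almost every $x\in\cD_K$,
\begin{equation}\label{eq:A}
f(x)\le L^D\,r(x)\,\Pr(\mu_{p_1}\ge x_1,\dots,\mu_{p_K}\ge x_K)\le L^D\,r(x).
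\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:A}.
\end{IEEEproof}

\subsubsection{For i.i.d.\ Rayleigh fading}

In the setting of \cite{Park}, the same polynomial controls the pdf from
both sides.

\begin{theorem}\label{thm:R}
Let $\bH=\bG$ and $\tau=(X+Y)/(a+b)$. Then, for $x\in\cD_K$,
\begin{equation}\label{eq:R}
r(x)\,e^{-Yx_1}\le f(x)\le r(x)\,e^{-\tau\sum_kx_k}.
\end{equation}
For $\mathbf{p}=(p,p+1,\dots,Y)$, the upper bound fails if $\tau$ is
replaced by a larger number.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:R}.
\end{IEEEproof}

The rate $\tau$ exceeds the rate $1$ of \cite{Park} whenever $p>1$. The lower
bound shows that $r$ is optimal. Suppose that a polynomial $\tilde r$ bounds
the Rayleigh pdf, as the one in \cite{Park} does once the normalizing
constant is restored. Then $t^{D-K}r(x)e^{-Ytx_1}\le\tilde r(tx)$ for all
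$t>0$. Letting $t\to0$, we find that the smallest degree of $\tilde r$ is at
most $D-K$. If it equals $D-K$, the part of $\tilde r$ of that degree is at
least $r$ throughout $\cD_K$. Since $\bG/\sqrt L$ satisfies (A), neither the
polynomial nor the factor $L^D$ in (\ref{eq:A}) can be reduced, for any $M$,
$N$, and $\mathbf{p}$.

\subsubsection{For channels satisfying (B)}

Without smoothness, only the scale changes.

\begin{theorem}\label{thm:B}
Under (B), for almost every $x\in\cD_K$,
\begin{equation}\label{eq:B}
f(x)\le(\theta L)^D\,r(x),\qquad\theta=10^3\,(Y/b)^5 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:B}.
\end{IEEEproof}

If $p\le(1-\delta)Y$, then $\theta\le10^3\delta^{-5}$, whatever the number of
antennas. Section~\ref{sec:ex} shows that $\theta$ cannot be an absolute
constant for all $p$. We do not claim that the exponent $5$ is the best one.

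\section{Calculation of the Expectation}

At signal-to-noise ratio $\gamma$, the PEP of coded beamforming is bounded
by an expression of the form \cite{Akay}, \cite{Park}
\[
\mathcal{P}(\gamma)=E\Big[\exp\Big(-\gamma\sum_{j=1}^Y\alpha_j\mu_j\Big)\Big],
\qquad\alpha_j\ge0 .
\]
Let $p$ be the first index with $\alpha_p>0$, and let $\alpha_{\max}$ be the
largest weight. Define
\[
\zeta=c_p\int_{\cD_b}\psi_p(y)\,e^{-\sum_{j\ge p}\alpha_jy_j}\,dy .
\]
This is a rational function of the weights. Substitute
$y_j=z_j+\cdots+z_Y$ and expand
$\psi_p=\sum_{\mathbf{n}}\beta_{\mathbf{n}}\prod_jz_j^{n_j}$. Integration
over $z_j>0$ gives the finite sum
\begin{equation}\label{eq:zeta}
\zeta=c_p\sum_{\mathbf{n}}\beta_{\mathbf{n}}\prod_{j=p}^Y
\frac{n_j!}{(\alpha_p+\cdots+\alpha_j)^{n_j+1}} .
\end{equation}

\begin{theorem}\label{thm:PEP}
Let $\gamma>0$. Then $\mathcal{P}(\gamma)\le\zeta\,(L/\gamma)^D$ under (A),
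and $\mathcal{P}(\gamma)\le\zeta\,(\theta L/\gamma)^D$ under (B). For
$\bH=\bG$,
\begin{equation}\label{eq:PEP}
\zeta\,(\gamma+Y/\alpha_p)^{-D}\le\mathcal{P}(\gamma)
\le\zeta\,(\gamma+\tau/\alpha_{\max})^{-D}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Theorems~\ref{thm:A}--\ref{thm:B} with $\mathbf{p}=(p,\dots,Y)$, for
which $r=c_p\psi_p$. Put $\ell(y)=\sum_{j\ge p}\alpha_jy_j$. By homogeneity,
$\int_{\cD_b}r\,e^{-t\ell}\,dy=\zeta t^{-D}$ for $t>0$. This gives the first
two claims. For (\ref{eq:PEP}), use also $y_p\le\ell(y)/\alpha_p$ and
$\sum_jy_j\ge\ell(y)/\alpha_{\max}$.
\end{IEEEproof}

The PEP bound of \cite{Park} has an unspecified constant and keeps only the
smallest nonzero weight. The constant $\zeta$ accounts for all the weights,
and (\ref{eq:PEP}) shows that it cannot be lowered under (A).

\section{Examples}\label{sec:ex}

We compare the bounds with cases that can be calculated exactly. Let
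$M=N=n$ and $\mathbf{p}=(n)$. Then $D=1$, $r=n$, and $\tau=n$. Both sides of
(\ref{eq:R}) equal the known pdf $ne^{-nx}$ \cite{Edelman}, and the first
inequality in (\ref{eq:A}) is an equality for $\bG$. Under (A), the pdf of
the smallest eigenvalue of a square channel thus never exceeds $nL$.

Let $M=N=3$. The subsets $(2)$, $(2,3)$, and $(1,3)$ give
\[
r=2x_1^3,\qquad r=6(x_1-x_2)^2,\qquad r=(x_1-x_2)^7/120,
\]
respectively. For $\mathbf{p}=(2,3)$ and $s=x_1-x_2$, direct integration of
(\ref{eq:rho}) yields
\[
f(x)=6s^2e^{-\frac32(x_1+x_2)}\cdot
e^{-s/2}\Big(1+\frac s2+\frac{s^2}{12}\Big).
\]
The factor before the dot is the upper bound in (\ref{eq:R}). The factor
after it is at most one and equals $1-s^2/24+O(s^3)$. For the weights
$(0,\alpha_2,\alpha_3)$, (\ref{eq:zeta}) gives
$\zeta=12/(\alpha_2^3(\alpha_2+\alpha_3))$.

The last example concerns $\theta$. Let $M=N=n$, $\mathbf{p}=(n)$,
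$\be=n^{-1/2}(1,\dots,1)^T$, and
\[
\bH=t(\mathbf{I}-\be\be^\dag)+\bG',\qquad
\bG'=\bG-(1-1/n)(\be^\dag\bG\be)\,\be\be^\dag .
\]
The pdf of $\bG'$ is proportional to the exponential of
$-\big(\|\bG'\|^2+(1-n^{-2})|\sum_{i,j}G'_{ij}|^2\big)$. On any two real
coordinates, the quadratic form in parentheses has determinant at most $4$.
Their conditional pdf is therefore at most $2/\pi$, and (B) holds with $L=2$
for all $t$. As $t\to\infty$, block inversion shows that
$\mu_n\to|\be^\dag\bG\be|^2/n^2$, whose pdf is $n^2e^{-n^2x}$. A bound of the
form (\ref{eq:B}) consequently requires $\theta\ge n/2=Y/(2b)$ in this case.

\section{Conclusion}

For every subset of the ordered eigenvalues, the polynomial $L^Dr$ bounds
the marginal pdf of all channels satisfying (A), and i.i.d.\ Rayleigh fading
attains it in the limit at the origin. Under (B), the bound survives with
$L$ replaced by $\theta L$. Both results give PEP bounds of order
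$\gamma^{-D}$ with explicit constants, valid at every signal-to-noise ratio.
We have not determined whether $\theta$ can be made an absolute constant
when the real coordinates of the channel are independent.

\appendices

\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

The matrix $\sqrt L\,\bH$ satisfies (A) with parameter $1$, and
$L^Kr(Lx)=L^Dr(x)$. We may therefore assume $L=1$.

\subsubsection{The likelihood ratio is monotone}

The function $\tilde g(\bH)=\pi^{MN}g(\bH)e^{\|\bH\|^2}$ is the likelihood
ratio of $\bH$ with respect to $\bG$. For $y\in(0,\infty)^Y$, let $\bS(y)$ be
the $X\times Y$ diagonal matrix with entries $\sqrt{y_j}$. The matrix $\bG$
is distributed as $\bU\bS(\nu)\bW$, where $\bU$ and $\bW$ are Haar unitary
and the three factors are independent. Hence $\mu$ has the pdf
$\rho\Lambda$, where
\[
\Lambda(y)=E\big[\tilde g(\bU\bS(y)\bW)\big].
\]
Multiplying the $j$th diagonal entry of $\bS(y)$ by $e^{i\varphi}$ leaves this
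expectation unchanged, since the phase can be absorbed in $\bW$. Average
over $\varphi$. For fixed $\bU$ and $\bW$, we obtain the mean of a subharmonic
function over the circle of radius $\sqrt{y_j}$. Such a mean is nondecreasing
in the radius. Thus $\Lambda$ is nondecreasing on $(0,\infty)^Y$.

\subsubsection{Conditioning preserves monotonicity}

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The
Holley--Preston inequality, see \cite{Karlin}, states that if two pdfs on
$(0,\infty)^n$ satisfy
\[
f_1(u)f_2(v)\le f_1(u\wedge v)f_2(u\vee v)\quad\text{for all }u,v,
\]
then $\int Ff_1\le\int Ff_2$ for every nonnegative nondecreasing Borel
function $F$.

Extend $\rho$ by zero outside $\cD_Y$. It is then a product of functions of
one variable and of the factors $(y_i-y_j)_+^2$, $i<j$. Each of the latter is
a log-concave function of a difference. Every factor, and hence $\rho$,
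therefore satisfies $\rho(u)\rho(v)\le\rho(u\wedge v)\rho(u\vee v)$; compare
\cite{Dykstra}. Let $\rho_j$ be the pdf of $\nu_{\ge j}$. For $y\le y'$ in
$\cD_{Y-j+1}$, the inequality applies to $f_1=\rho(\cdot,y)/\rho_j(y)$ and
$f_2=\rho(\cdot,y')/\rho_j(y')$. It follows that, for nonnegative
nondecreasing $F$ on $(0,\infty)^Y$,
\begin{equation}\label{eq:mono}
y\mapsto E[F(\nu)\mid\nu_{\ge j}=y]\quad\text{is nondecreasing on }\cD_{Y-j+1}.
\end{equation}

\subsubsection{The conditional hazard rate}

Fix $y=(y_p,\dots,y_Y)\in\cD_b$ and $p\le j\le Y$. Put
\[
q_j(t)=t^{X-Y}\prod_{l>j}(t-y_l)^2,\qquad\omega(u)=q_j(y_j+u)\,e^{-u}.
\]
Given $\nu_{>j}=y_{>j}$, the vector $(\nu_1,\dots,\nu_j)$ has a pdf
proportional to $\prod_{i<k}(u_i-u_k)^2\prod_iq_j(u_i)e^{-u_i}$ on
$u_1>\cdots>u_j>y_{j+1}$. For $j=Y$ there is no conditioning, and we set
$y_{Y+1}=0$ and $\rho_{Y+1}=1$.

Shift the variables of integration by $y_j$. Up to a common normalizing
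constant, the conditional pdf of $\nu_j$ at $y_j$ is
$q_j(y_j)e^{-jy_j}I_{j-1}[u^2\omega]$, and the conditional probability of
$\nu_j\ge y_j$ is $e^{-jy_j}I_j[\omega]$.

Let $\mathbf{M}[\omega]$ be the positive definite matrix with entries
$\int_0^\infty u^{k+l}\omega(u)\,du$, $0\le k,l\le j-1$. Heine's formula
\cite{Szego} gives $I_j[\omega]=\det\mathbf{M}[\omega]$. It also shows that
$I_{j-1}[u^2\omega]$ is the minor obtained by deleting row and column $0$. By
Cramer's rule,
\[
\frac{I_{j-1}[u^2\omega]}{I_j[\omega]}=\big(\mathbf{M}[\omega]^{-1}\big)_{00},
\]
which is the reciprocal of the Christoffel function of $\omega$ at the
origin.

The polynomial $q_j$ is monic of degree $d_j-1$, and all its roots are real
and less than $y_j$. Hence $\omega\ge\omega_{d_j-1}$ on $(0,\infty)$, and
$\mathbf{M}[\omega]-\mathbf{M}[\omega_{d_j-1}]$ is positive semidefinite.
Inversion reverses this order. By (\ref{eq:kappa}),
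\[
\big(\mathbf{M}[\omega]^{-1}\big)_{00}
\le\big(\mathbf{M}[\omega_{d_j-1}]^{-1}\big)_{00}=\kappa_j .
\]
We have shown that
\begin{equation}\label{eq:hazard}
\frac{\rho_j(y_{\ge j})}{\rho_{j+1}(y_{>j})}
\le\kappa_j\,q_j(y_j)\,\Pr(\nu_j\ge y_j\mid\nu_{>j}=y_{>j}).
\end{equation}

\subsubsection{The marginal pdf}

Let $\Pi_j=\Pr(\nu_{\ge j}\ge y_{\ge j})$ and $\Pi_{Y+1}=1$. Condition on
$\nu_{>j}$ and apply (\ref{eq:mono}) to the indicator of $\{\nu_j\ge y_j\}$.
This gives
\[
\Pi_j\ge\Pr(\nu_j\ge y_j\mid\nu_{>j}=y_{>j})\,\Pi_{j+1}.
\]
Multiply (\ref{eq:hazard}) over $j=p,\dots,Y$. Since
$\prod_jq_j(y_j)=\psi_p(y)$, we obtain
\begin{equation}\label{eq:rayhaz}
\rho_p(y)\le c_p\,\psi_p(y)\,\Pi_p .
\end{equation}
The pdf of $\mu_{\ge p}$ is $\rho_p\Lambda_p$, where
$\Lambda_p(y)=E[\Lambda(\nu)\mid\nu_{\ge p}=y]$. The function $\Lambda_p$ is
nondecreasing by (\ref{eq:mono}). Consequently,
\[
\Pr(\mu_{\ge p}\ge y)=\int_{y'\ge y}\rho_p(y')\Lambda_p(y')\,dy'
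\ge\Lambda_p(y)\,\Pi_p .
\]
Together with (\ref{eq:rayhaz}), this yields
\[
\rho_p(y)\Lambda_p(y)\le c_p\,\psi_p(y)\Pr(\mu_{\ge p}\ge y)
\le c_p\,\psi_p(y)\Pr(\mu_{p_k}\ge y_{p_k}\text{ for all }k).
\]
Integrating over the $y_j$ with $j\notin\mathbf{p}$ proves (\ref{eq:A}).

\section{Proof of Theorem~\ref{thm:R}}\label{app:R}

Integrate (\ref{eq:rho}) over the $p-1$ largest eigenvalues. By
(\ref{eq:kappa}), $\rho_p(y)=c_p\psi_p(y)e^{-\sum_jy_j}\chi(y)$, where $j$
runs from $p$ to $Y$ and
\begin{equation}\label{eq:chi}
\chi(y)=\frac{1}{I_{p-1}[\omega_{a+b}]}\int_{\cD_{p-1}}\prod_{i<k}(u_i-u_k)^2
\prod_{i=1}^{p-1}\Big[\omega_{X-Y}(u_i)\prod_{j}(u_i-y_j)_+^2\Big]du .
\end{equation}
If $p=1$, then $\chi=1$ and $\tau=1$, and the estimates of $\chi$ below are
trivial.

For the lower bound, substitute $u_i=v_i+y_p$ with $v_i>0$. Then
$u_i\ge v_i$ and $u_i-y_j\ge v_i$. Since $X-Y+2b=a+b$, we get
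$\chi(y)\ge e^{-(p-1)y_p}$. As $\sum_jy_j\le by_p$, it follows that
\begin{equation}\label{eq:low}
\rho_p(y)\ge c_p\psi_p(y)\,e^{-Yy_p}.
\end{equation}

For the upper bound, replace $y$ by $ty$ with $t\ge0$. The integrand in
(\ref{eq:chi}), extended by zero, is log-concave in $(u,t)$. Marginals of
log-concave functions are log-concave \cite{Prekopa}, so $\log\chi(ty)$ is
concave in $t$. Moreover,
\[
\chi(ty)=E\Big[\prod_{i,j}(1-ty_j/\lambda_i)_+^2\Big],
\]
where $\lambda\in\cD_{p-1}$ has pdf proportional to
$\prod_{i<k}(\lambda_i-\lambda_k)^2\prod_i\omega_{a+b}(\lambda_i)$.

The derivative of this pdf in the direction $(1,\dots,1)$ integrates to
zero, because the pdf vanishes when $\lambda_{p-1}=0$. Thus
$E[\sum_i((a+b)/\lambda_i-1)]=0$, that is,
$E[\sum_i1/\lambda_i]=(p-1)/(a+b)$. The product inside the expectation for
$\chi(ty)$ differs from $1$ by at most $2t\sum_{i,j}y_j/\lambda_i$. By
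dominated convergence,
\[
\frac{d}{dt}\log\chi(ty)\Big|_{t=0+}
=-\frac{2(p-1)}{a+b}\sum_jy_j=-(\tau-1)\sum_jy_j .
\]
A concave function lies below its tangent, and $\chi(0)=1$. Therefore,
\begin{equation}\label{eq:up}
\rho_p(y)\le c_p\psi_p(y)\,e^{-\tau\sum_jy_j}.
\end{equation}
The value of the derivative also shows that (\ref{eq:up}) fails near the
origin for any larger $\tau$. Finally, use $\sum_jy_j\ge\sum_ky_{p_k}$ and
integrate (\ref{eq:low}) and (\ref{eq:up}) over the $y_j$ with
$j\notin\mathbf{p}$. This gives (\ref{eq:R}).

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

We construct a random map $\Phi$ that sends $\bH$ to an $a\times b$ matrix
whose squared singular values are $\mu_{\ge p}$. Its Jacobian is at least one
on average, and it has few regular preimages on each translate of a
$2D$-dimensional coordinate subspace. These two facts bound the pdf.

For a Borel set $\cB\subset\cD_b$, let $\hat\cB$ be the set of
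$\bZ\in\mathbb{C}^{a\times b}$ whose vector of squared singular values lies
in $\cB$. Formula (\ref{eq:rho}) for $a\times b$ matrices gives
\begin{equation}\label{eq:vol}
\vol(\hat\cB)=\pi^Dc'\int_\cB\psi_p(y)\,dy,\qquad
c'=\prod_{j=p}^Y\frac{1}{(d_j-1)!}\binom{d_j+j-p}{d_j}.
\end{equation}

\subsubsection{Maps that preserve singular values}

For a matrix of full column rank, let $\GS(\cdot)$ denote its Gram--Schmidt
orthonormalization. This map is smooth. It commutes with right
multiplication by a diagonal unitary matrix. It is unchanged under right
multiplication by an upper triangular matrix with positive diagonal.

Let $\mathcal{O}$ be the open set of $a\times b$ matrices with distinct
positive singular values. For a thin singular value decomposition
$\bZ=\bU\bS\bW^\dag\in\mathcal{O}$ and invertible $\bA$, $\bB$ of sizes $a$,
$b$, set
\[
T_{\bA,\bB}(\bZ)=\GS(\bA\bU)\,\bS\,\GS(\bB\bW)^\dag .
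\]
The result does not depend on the phases of the singular vectors. The map is
smooth, preserves singular values, and satisfies
$T_{\bA,\bB}\circ T_{\bA',\bB'}=T_{\bA\bA',\bB\bB'}$. It is therefore a
diffeomorphism of $\mathcal{O}$. For unitary $\bA$ and $\bB$, it is the
isometry $\bZ\mapsto\bA\bZ\bB^\dag$.

Let $J_{\bA,\bB}(\bZ)$ be the absolute value of its real Jacobian
determinant. Let $\bar J(\bZ)$ be the mean of $J_{\bA,\bB}(\bZ)$ when all
entries of $\bA$ and $\bB$ are independent $\mathcal{CN}(0,1)$. By the
composition rule and the unitary invariance of these matrices, $\bar J$
depends only on the singular values of $\bZ$. Each $T_{\bA,\bB}$ maps
$\hat\cB$ onto itself, so $\int_{\hat\cB}\bar J\,d\bZ=\vol(\hat\cB)$ for all
$\cB$. Hence
\begin{equation}\label{eq:J}
\bar J=1\quad\text{for almost every vector of singular values.}
\end{equation}

\subsubsection{The Jacobian of $\Phi$}

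Let $\bP\in\mathbb{C}^{a\times X}$ and $\bQ\in\mathbb{C}^{b\times Y}$ have
independent $\mathcal{CN}(0,1)$ entries. Consider $\bH$ with distinct positive
singular values. Let the diagonal matrix $\bS_0$ contain the $b$ smallest of
them, and let the columns of $\bU_0$ and $\bW_0$ be the corresponding left and
right singular vectors. Define
\[
\Phi(\bH)=\GS(\bP\bU_0)\,\bS_0\,\GS(\bQ\bW_0)^\dag
\]
on the open set where $\bP\bU_0$ and $\bQ\bW_0$ have rank $b$. On this set
$\Phi$ is smooth, and $\Phi(\bH)\in\hat\cB$ exactly when
$\mu_{\ge p}\in\cB$. For a set $S$ of $2D$ real coordinates, let
$\partial_S\Phi$ be the $2D\times2D$ real derivative with respect to $\bh_S$.
We set $\partial_S\Phi=0$ outside the domain of $\Phi$.

Fix $\bH$. Let the columns of $\hat\bU\in\mathbb{C}^{X\times a}$ be an
orthonormal basis of the orthogonal complement of its first $p-1$ left
singular vectors. Write $\bH=\bH_1+\hat\bU\bZ\bW_0^\dag$, where $\bH_1$ is the
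sum of the first $p-1$ terms of the singular value decomposition and
$\bZ\in\mathcal{O}$. The matrices $\bP\hat\bU$ and $\bQ\bW_0$ are square, with
independent $\mathcal{CN}(0,1)$ entries. Almost surely, for $\bZ'$ near $\bZ$,
\[
\Phi(\bH_1+\hat\bU\bZ'\bW_0^\dag)=T_{\bP\hat\bU,\,\bQ\bW_0}(\bZ').
\]
The map $\bZ'\mapsto\hat\bU\bZ'\bW_0^\dag$ is a linear isometry, so all its
real minors have absolute value at most one. The chain rule and the
Cauchy--Binet formula give
$J_{\bP\hat\bU,\bQ\bW_0}(\bZ)\le\sum_S|\det\partial_S\Phi(\bH)|$. Taking
expectations and using (\ref{eq:J}), we obtain
\begin{equation}\label{eq:one}
1\le E_{\bP,\bQ}\Big[\sum_{|S|=2D}|\det\partial_S\Phi(\bH)|\Big]
\quad\text{for almost every }\bH .
\end{equation}

\subsubsection{The number of preimages}

Fix $\bP$, $\bQ$, $S$, $\bh_{S^c}$, and a matrix $\bZ\in\mathcal{O}$ with
singular value decomposition $\sum_{j=1}^b\sigma_j\xi_j\eta_j^\dag$. Call
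$\bh_S$ a regular preimage if $\Phi(\bH)=\bZ$ and
$\det\partial_S\Phi(\bH)\ne0$. We claim that the number of regular preimages
is at most
\begin{equation}\label{eq:count}
n_0=\binom{2b(X+Y)+2D}{2D}.
\end{equation}
Introduce further unknowns $u_j\in\mathbb{C}^X$ and $w_j\in\mathbb{C}^Y$ for
$j=1,\dots,b$, and impose
\begin{gather}
\bH w_j=\sigma_ju_j,\qquad\bH^\dag u_j=\sigma_jw_j,\qquad
\eta_j^\dag\bQ w_j=1,\label{eq:sys1}\\
\bP u_j\in\mathrm{span}(\xi_1,\dots,\xi_j),\qquad
\bQ w_j\in\mathrm{span}(\eta_1,\dots,\eta_j),\qquad
\mathrm{Im}\,(\xi_j^\dag\bP u_j)=0.\label{eq:sys2}
\end{gather}
Written as real equations, these have degree at most one in the $2D$
unknowns $\bh_S$, and degree at most one in the other $2b(X+Y)$ unknowns.

Every regular preimage extends to a solution. To see this, choose the phases
of the singular vectors so that $\GS(\bP\bU_0)=[\xi_1\cdots\xi_b]$ and
$\GS(\bQ\bW_0)=[\eta_1\cdots\eta_b]$. Then multiply each pair of singular
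vectors by the positive number that makes $\eta_j^\dag\bQ w_j=1$.

We show that the derivative of the system is injective at this solution. Let
$(\dot\bh_S,\dot u_j,\dot w_j)$ satisfy the linearized equations. The vector
$v_j=(u_j,w_j)$ is an eigenvector, for the simple eigenvalue $\sigma_j$, of
\[
\mathcal{H}=\begin{bmatrix}0&\bH\\\bH^\dag&0\end{bmatrix}.
\]
The linearization of (\ref{eq:sys1}) reads
$(\mathcal{H}-\sigma_j)\dot v_j+\dot{\mathcal{H}}v_j=0$ and
$\eta_j^\dag\bQ\dot w_j=0$. Multiplication by $v_j^\dag$ shows that the
eigenvalue has zero derivative in the direction $\dot\bh_S$. Since the
eigenvalue is simple, the two equations determine $\dot v_j$ uniquely. Hence
$\dot v_j$ is the derivative of the eigenvector normalized by
$\eta_j^\dag\bQ w_j=1$.

These normalized eigenvectors may be used to compute $\Phi$, because a common
nonzero factor in $u_j$ and $w_j$ does not affect the result. By the
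linearization of (\ref{eq:sys2}), the derivative of $\bP[u_1\cdots u_b]$ is
$[\xi_1\cdots\xi_b]$ times an upper triangular matrix with real diagonal. The
map $\GS$ is locally constant along such a direction. The same holds for
$\bQ[w_1\cdots w_b]$. All three factors of $\Phi$ thus have zero derivative, so
$\partial_S\Phi\,\dot\bh_S=0$. By regularity, $\dot\bh_S=0$, and then
$\dot v_j=0$ for all $j$.

Now take any finite set of regular preimages. By injectivity, a generic
choice of $2D+2b(X+Y)$ real linear combinations of the equations has a
nonsingular Jacobian at each of the corresponding solutions. These solutions
are then isolated over $\mathbb{C}$ as well. The multihomogeneous B\'ezout
theorem \cite{Morgan} states that $m+n$ equations on
$\mathbb{C}^m\times\mathbb{C}^n$, each of degree at most one in either group
of variables, have at most $\binom{m+n}{m}$ isolated solutions. This proves
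the claim.

\subsubsection{The marginal pdf}

By the area formula and (\ref{eq:count}), for fixed $\bP$, $\bQ$, $S$, and
$\bh_{S^c}$,
\[
\int\mathbf{1}\{\mu_{\ge p}\in\cB\}\,|\det\partial_S\Phi|\,d\bh_S
\le n_0\vol(\hat\cB).
\]
Multiply (\ref{eq:one}) by $g(\bH)\mathbf{1}\{\mu_{\ge p}\in\cB\}$ and
integrate over $\bH$. In the term indexed by $S$, bound $g$ by its essential
supremum over $\bh_S$. Condition (B) and (\ref{eq:vol}) then give
\begin{equation}\label{eq:almost}
\Pr(\mu_{\ge p}\in\cB)\le\binom{2XY}{2D}\,n_0\,L^D\,c'\int_\cB\psi_p(y)\,dy .
\end{equation}

It remains to estimate the constants. From $\binom nk\le(en/k)^k$,
\[
\binom{2XY}{2D}\le\Big(\frac{eXY}{ab}\Big)^{2D},\qquad
n_0\le\Big(\frac{3eX}{a}\Big)^{2D}.
\]
By (\ref{eq:psi}) and (\ref{eq:vol}),
\[
\frac{c_p}{c'}=\prod_{j=p}^Y\prod_{i=1}^{d_j}\Big(1+\frac{p-1}{i+j-p}\Big)
\ge\Big(\frac{X}{2a}\Big)^D,
\]
because there are $D$ factors and $i+j-p\le a+b-1<2a$. The coefficient of the
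integral in (\ref{eq:almost}) is therefore at most
\[
\big[18e^4(X/a)^3(Y/b)^2L\big]^Dc_p\le(\theta L)^Dc_p,
\]
since $18e^4<10^3$ and $X/a\le Y/b$. As $\cB$ is arbitrary, the pdf of
$\mu_{\ge p}$ is at most $(\theta L)^Dc_p\psi_p$ almost everywhere.
Integrating over the $y_j$ with $j\notin\mathbf{p}$ proves (\ref{eq:B}).

\end{document}
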